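# Ground States of Random Hopfield Neural Networks on Cayley-Dickson Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the minimum energy of a continuous-valued Hopfield neural network with $N$ neurons and Gaussian Hermitian weights in the Cayley-Dickson algebra of dimension $2^k$. The result holds to leading order as $k\to\infty$, whatever the growth of $N$. If $k/N\to\rho<\infty$, the minimum is asymptotic to $-\frac12\Lambda(\rho)N^{3/2}2^{k/2}$, where $\Lambda$ is given by a variational formula. The value $\Lambda=2$ suggested by the semicircle law occurs only for $\rho=0$, and $\Lambda(\rho)-2$ has exact order $\rho$ near zero. If $k/N\to\infty$ and $N\ge3$, the minimum is asymptotic to $-N\sqrt{2^kk\ln 2/12}$. The constant $1/12$ comes from a sharp inequality for Cayley-Dickson products. We also obtain the multiplication norm of a typical Cayley-Dickson number and the order of the minimum energy of split-sign networks.

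**Keywords:** Hopfield neural network, Cayley-Dickson algebra, ground state, random matrix, large deviations.

## 1. Introduction

A Hopfield neural network evolves by decreasing an energy function (Hopfield, 1982). The global minimizers of this function, called *ground states*, are the deepest stationary states of the network. They are also the solutions sought when the network is used for optimization.

De Castro and Valle (2020) introduced continuous-valued and split-sign Hopfield networks on every Cayley-Dickson algebra $A_k$. Their energy argument uses only the conjugation and the associativity of the real part, so it reads the same for all $k$. In their last example, they follow the energy of an octonion-valued network with Gaussian Hermitian weights.

These two features suggest a question. *How low can the energy of such a random network be, and when does the answer reveal the algebra?* For continuous-valued networks and large $k$, we show that the algebra is invisible to leading order exactly when the number of doublings is negligible compared with the number of neurons.

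### 1.1. A Short Literature Review on Random Weights and Cayley-Dickson Products

Bipolar networks with Gaussian symmetric weights are the spin glasses of Sherrington and Kirkpatrick (1975). Random matrices with real, complex, and quaternionic entries are classical, and octonionic entries are discussed by Forrester (2017). We know of no study of the ground states or of the extreme eigenvalues for the higher algebras.

On the algebraic side, Biss et al. (2007) found a splitting of $A_{n+1}$ that almost respects the product. Biss et al. (2009) obtained the sharp worst-case bound $|pq|^2\le2^{n-3}|p|^2|q|^2$ in $A_n$, for $n\ge3$. We use both results.

The closest general estimate that we know is due to Bandeira, Boedihardjo, and van Handel (2023). A centered Gaussian symmetric matrix $X$ of size $D$ satisfies
$$\mathbb E\|X\|\le 2\|\mathbb EX^2\|^{1/2}+C\,\|\mathbb EX^2\|^{1/4}\|\mathrm{Cov}(X)\|^{1/4}(\ln D)^{3/4},\tag{1}$$
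where $\mathrm{Cov}(X)$ is the covariance matrix of the entries. For our weights, (1) locates the top of the spectrum when $k=o(N^{1/3})$.

Large deviations of the top eigenvalue go back to Ben Arous, Dembo, and Guionnet (2001). The tilting method of Guionnet and Husson (2020) was extended to variance profiles by Husson (2022) and by Ducatez, Guionnet, and Husson, and to Gaussian Kronecker matrices with a fixed structure by Guionnet, Husson, and Reker. Lemma 2 below adapts that method. Our main problem differs in that the algebra may have exponentially large dimension in $N$. Outliers caused by rare local structures also occur in sparse random graphs (Alt, Ducatez, and Knowles, 2021).

### 1.2. Contributions and Organization of the Paper

Section 2 reviews the algebras and gives a sharp inequality for the products of many elements (Theorem 1). Section 3 gives the ground-state energy and the top eigenvalue for every limiting ratio $k/N$ (Theorem 2), and describes the limit (Theorem 3). Section 4 presents examples, and Section 5 contains the concluding remarks. The theorems are proved in the appendices.

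## 2. Cayley-Dickson Algebras

Let $A_0=\mathbb R$ and $A_{n+1}=A_n\times A_n$, with
$$\overline{(a,b)}=(\bar a,-b),\qquad (a,b)(c,d)=(ac-\bar db,\ da+b\bar c).$$
The convention of de Castro and Valle is obtained by conjugating the second component at each doubling, which changes only the signs of some units.

The standard units, including $1$, are orthonormal for $\langle p,q\rangle=\mathrm{Re}\{\bar pq\}$. Multiplication by a unit is a signed permutation of the coordinates. Real-part associativity gives
$$\langle pq,r\rangle=\langle q,\bar pr\rangle=\langle p,r\bar q\rangle .\tag{2}$$
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms.

Let $\iota_n=(0,1)\in A_n$. We identify the subalgebra $\mathbb C_n=\mathrm{span}\{1,\iota_n\}$ with $\mathbb C$, denote the orthogonal projection onto it by $\pi$, and put $V_n=\mathbb C_n^\perp$. Under left multiplication, $V_n$ is a complex vector space with Hermitian product $\pi(a\bar b)$.

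**Definition 1 (Reduced product).** For $a,b\in V_n$, let $a\times b=ab-\pi(ab)$. We denote by $T_a$ the operator $b\mapsto a\times b$ on $V_n$.

By (2), the form $\langle a\times b,c\rangle$ is alternating. When $a$ runs over an orthonormal basis of $V_n$, we have
$$\sum_aT_aT_a^T=(2^n-4)I.\tag{3}$$
Indeed, for a unit vector $x\in V_n$, the sum of $|ex|^2$ over all standard units $e$ is $2^n$. The units $1$ and $\iota_n$ contribute $2$, and the projections $\pi(ex)$ contribute another $2$.

For $a,b\in V_n$ and $z\in\mathbb C$, define
$$[z,a,b]=z\cdot(0,\iota_n)+\tfrac1{\sqrt2}\big(a+b,\ \iota_n(b-a)\big)\in V_{n+1}.$$
The following facts are contained in Biss et al. (2007, Theorem 4.5 and Lemmas 2.4, 3.2, 3.4, 3.5, and 4.7). The bracket is a real isometry of $\mathbb C\oplus V_n\oplus V_n$ onto $V_{n+1}$, and
$$[z,a,b]\times[z',a',b']=\big[\pi(ab'-a'b),\ \sqrt2\,a\times a'+zb'-z'b,\ \sqrt2\,b\times b'-\bar za'+\bar z'a\big],\tag{4}$$
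$$[0,a,b]\,\alpha=[0,a\bar\alpha,b\alpha],\qquad\alpha\in\mathbb C.\tag{5}$$

By iteration, $V_k$ contains $2^{k-h}$ mutually orthogonal copies of $V_h$, which we call *blocks*. Inside a block, the reduced product is that of $V_h$ multiplied by $2^{(k-h)/2}$.

### 2.1. A Sharp Inequality for Products

Put $\kappa_2=1/16$ and $\kappa_N=1/12$ for $N\ge3$. The next theorem is proved in Appendix A. The case $N=2$ follows from Biss et al. (2009).

**Theorem 1.** *For $n\ge3$ and $x_1,\dots,x_N\in V_n$,*
$$\sum_{i,j}|x_i\times x_j|^2\le\kappa_N2^n\Big(\sum_i|x_i|^2\Big)^2,$$
*and equality holds for some nonzero family.*

## 3. Random Cayley-Dickson Hopfield Neural Networks

For $i<j$, let the weights $w_{ij}\in A_k$ have independent standard normal coordinates. Set $w_{ji}=\bar w_{ij}$ and $w_{ii}=0$. In the continuous-valued network, the states satisfy $|x_i|=1$. An update replaces $x_i$ by $v_i/|v_i|$ whenever the potential $v_i=\sum_jw_{ij}x_j$ is nonzero. The energy is
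$$E(\mathbf x)=-\frac12\sum_{i,j}\langle x_i,w_{ij}x_j\rangle.$$

Define a real-linear operator $W$ on $A_k^N$ by
$$(W\mathbf x)_i=(N2^k)^{-1/2}\sum_jw_{ij}x_j.\tag{6}$$
It is symmetric by (2). The ground-state energy is $E_{\min}=-\frac12N^{3/2}2^{k/2}g$, where
$$g=\frac1N\max_{|x_1|=\dots=|x_N|=1}\langle\mathbf x,W\mathbf x\rangle\le\lambda_{\max}(W).$$

### 3.1. Analysis of the Ground-State Energy

**Definition 2 (Rate function).** Let $n\ge3$ and $0<m\le1$. For a positive semi-definite real operator $Y$ on $V_n$, set
$$Q_n(Y)=\frac1{2^n-4}\sum_a\operatorname{tr}(YT_aYT_a^T),$$
$$F_n(m,Y)=\frac{\operatorname{tr}Y-\ln\det(I+Y)}2-\frac{m^2}4Q_n(Y).$$
For $\rho\ge0$, define
$$I_n(m)=\inf_{Y\ne0}\ \sup_{t\ge0}F_n(m,tY),\qquad \Lambda_n(\rho)=\sup\Big\{m+\frac1m:\ I_n(m)\le\rho\ln2\Big\}.$$

The following theorem, proved in Appendices B and C, is our main result.

**Theorem 2.** *The limit $\Lambda(\rho)=\lim_n\Lambda_n(\rho)$ exists, and $|\Lambda(\rho)-\Lambda_n(\rho)|\le C(1+\sqrt\rho)2^{-n/2}$ for an absolute constant $C$. Moreover, let $k\to\infty$ and $N=N(k)\ge2$.*

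*(a) If $k/N\to\rho<\infty$, then $g$ and $\lambda_{\max}(W)$ converge in probability to $\Lambda(\rho)$.*

*(b) If $k/N\to\infty$, then $g$ and $\lambda_{\max}(W)$ are asymptotic in probability to $2\sqrt{\kappa_Nk\ln2/N}$. In particular,*
$$E_{\min}=-(1+o(1))\,N\sqrt{\kappa_N2^kk\ln2}.$$

The next theorem, proved in Appendix D, describes the limit at both ends.

**Theorem 3.** *The function $\Lambda$ is nondecreasing, and*
$$\sqrt{\rho\ln2/3}\le\Lambda(\rho)\le2+\sqrt{\rho\ln2/3}.$$
*There are absolute constants $c,C>0$ such that $c\rho\le\Lambda(\rho)-2\le C\rho$ for $0\le\rho\le1$.*

Consequently, as $k\to\infty$, we have $g\to2$ in probability if and only if $k=o(N)$.

**Remark 1.** Consider instead the top eigenvalue among $2^k$ independent matrices from the Gaussian orthogonal ensemble. The rate function of Ben Arous et al. (2001) has order $(\lambda-2)^{3/2}$ near the edge, which gives an excess of order $\rho^{2/3}$. The linear law of Theorem 3 thus reflects the coupling between the blocks of a Cayley-Dickson algebra.

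## 4. Examples

### 4.1. Two Neurons and Typical Cayley-Dickson Numbers

For $N=2$ and $w=w_{12}$, we have $-E_{\min}=\max_{|x|=1}|wx|$. Also, $|w|^2/2^k\to1$ in probability. By Theorem 2(b), a uniformly distributed unit vector $w\in A_k$ satisfies
$$\max_{|x|=1}|wx|^2=(1+o(1))\,\frac{k\ln2}4$$
in probability. The left-hand side equals $1$ up to the octonions, and its largest possible value is $2^{k-3}$. Hence, the typical failure of $|wx|^2=|w|^2|x|^2$ is unbounded, but only logarithmic in the dimension.

### 4.2. Split-Sign Hopfield Neural Networks

Now let every real coordinate of a state be $\pm1$, as in the experiment of de Castro and Valle. Write the minimum energy as $-\frac12(N2^k)^{3/2}g_{\mathrm{sgn}}$. We claim that, with probability tending to one as $k\to\infty$,
$$c\big(1+\sqrt{k/N}\big)\le g_{\mathrm{sgn}}\le C\big(1+\sqrt{k/N}\big).\tag{7}$$
Thus, the energy has the order familiar from $N2^k$ bipolar neurons exactly when $k=O(N)$.

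The upper bound follows from $g_{\mathrm{sgn}}\le\lambda_{\max}(W)$ and Theorems 2 and 3. By Gaussian concentration and $|pq|^2\le2^{k-3}|p|^2|q|^2$, the fluctuations of $g_{\mathrm{sgn}}$ are $O(N^{-1/2})$. It therefore suffices to bound its mean from below.

First, fix the odd-numbered neurons. Give each even-numbered neuron the split sign of the potential produced by the odd ones. Every coordinate of that potential has variance $\lceil N/2\rceil2^k$, and the remaining interactions have mean zero. Hence $\mathbb Eg_{\mathrm{sgn}}\ge c$.

Second, the energy is affine in each real coordinate, so we may allow coordinates in $[-1,1]$. Choose standard units $f_1,f_2\in V_3$ with $|f_1\times f_2|=1$. Their images in any copy of $V_3$, multiplied by $2^{(k-3)/2}$, have coordinates in $\{0,\pm1\}$. Assign these images to the odd and even neurons, respectively.

The $V_k$-components of the weights give these $2^{k-3}$ states independent Gaussian energies of variance at least $cN^22^{3k}$. By Jensen's inequality, the independent $\mathbb C_k$-components cannot raise the expected minimum. Hence $\mathbb Eg_{\mathrm{sgn}}\ge c\sqrt{k/N}$, which proves (7).

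## 5. Concluding Remarks

We found the leading term of the ground-state energy of random continuous-valued networks on large Cayley-Dickson algebras. A network with $k=o(N)$ reaches the edge of the semicircle law. Once $k$ is comparable to $N$, some of the exponentially many blocks carry exceptional weights, and superpositions of their eigenvectors give deeper states.

Our results do not give the limit for a fixed algebra as $N\to\infty$, which is a spin glass problem. They also leave open the exact constant in (7), and whether the asynchronous dynamics finds the exceptional blocks.

## Appendix A – Proof of Theorem 1

For $N=2$, use $|x_1x_2|^2\le2^{n-3}|x_1|^2|x_2|^2$ (Biss et al., 2009, Corollary 4.8).

Equality is attained by two, or three, unit vectors that are orthogonal over $\mathbb C$ in one copy of $V_3$, the other vectors being zero. Indeed, the octonion norm is multiplicative, so each distinct pair has $|x_i\times x_j|^2=2^{n-3}$.

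It remains to prove the inequality with constant $2^n/12$. The case $n=3$ follows from $n=4$ by the embedding $a\mapsto[0,a,0]$.

**The case $n=4$.** The elements of $V_4$ are the pairs of imaginary octonions. For imaginary octonions, let $a*b$ be the imaginary part of $ab$. Since $|a*b|=|a\wedge b|$, the form
$$\psi(a,b,c,d)=\langle a*b,c*d\rangle-\langle a\wedge b,c\wedge d\rangle$$
is alternating.

For $x=(a,b)$ and $y=(c,d)$, we have $xy=(ac+db,\ da-bc)$. Expanding gives
$$|xy|^2=|x|^2|y|^2+4\psi(a,b,c,d),$$
$$|\pi(xy)|^2=(\langle a,c\rangle+\langle b,d\rangle)^2+(\langle a,d\rangle-\langle b,c\rangle)^2\ge4\langle a\wedge b,c\wedge d\rangle.$$

Write $x_i=(a_i,b_i)$ and assume $\sum|x_i|^2=1$. Put $u=\sum a_i*b_i$ and $\omega=\sum a_i\wedge b_i$. Then
$$\sum_{i,j}|x_i\times x_j|^2\le1+4|u|^2-8|\omega|^2 .$$
For an imaginary unit vector $t$, the two-form $\langle t,a*b\rangle$ has squared norm $3$. Thus $|u|^2\le3|\omega|^2$. Since $|u|\le1/2$, the sum is at most $1+\frac43|u|^2\le\frac43$.

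**The inductive step.** Suppose that the inequality holds in $V_n$ with a constant $c\ge4/3$. Let $x_i=[z_i,a_i,b_i]$, and denote the sums of $|z_i|^2$, $|a_i|^2$, and $|b_i|^2$ by $Z$, $A$, and $B$.

The complex matrix $K_{ij}=\pi(a_ib_j)$ is, up to sign, a matrix of Hermitian products. Hence $\|K\|_1\le\sqrt{AB}$. The nonzero singular values of the antisymmetric matrix $K-K^T$ come in pairs, so
$$\|K-K^T\|_2^2\le\tfrac12\|K-K^T\|_1^2\le2AB.$$
Lagrange's identity gives $\sum_{i,j}|z_ib_j-z_jb_i|^2\le2ZB$, and similarly for the last component of (4). Therefore,
$$\begin{aligned}\sum_{i,j}|x_i\times x_j|^2&\le2AB+\big(\sqrt{2c}\,A+\sqrt{2ZB}\big)^2+\big(\sqrt{2c}\,B+\sqrt{2ZA}\big)^2\\&\le2c(A^2+B^2)+\big(2+2\sqrt{2c}\big)(AB+ZA+ZB).\end{aligned}$$
Here we used $\sqrt{AB}\,(\sqrt{ZA}+\sqrt{ZB})\le(AB+ZA+ZB)/\sqrt2$. For $c\ge4/3$ we have $2+2\sqrt{2c}\le4c$. The sum is thus at most $2c(Z+A+B)^2$. ∎

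## Appendix B – The Top Eigenvalue of One Block

Fix $n\ge3$ and drop it from the notation. Put $r=\dim V_n$, $L_a=(2^n-4)^{-1/2}T_a$, and $\Phi(X)=\sum_aL_aXL_a^T$. Then $\Phi$ is self-adjoint and $Q(Y)=\langle Y,\Phi(Y)\rangle$. By (3) and the Cauchy-Schwarz inequality, $\Phi(I)=I$ and $|\langle X,\Phi(X)\rangle|\le\|X\|_2^2$.

**Lemma 1.** *The rate function is finite and satisfies $I(1)=0$ and $I(m)\ge(1-m^2)^3/12$. Also, $I(m')\ge(m/m')I(m)$ for $m'<m$.*

*Proof.* Taking $Y$ to be the identity gives finiteness and $I(1)=0$. The inequality $y-\ln(1+y)\ge y^2/2-y^3/3$ yields
$$\sup_tF(m,tY)\ge\frac{\big(\|Y\|_2^2-m^2Q(Y)\big)^3}{12\,\|Y\|_3^6},\tag{8}$$
which implies the lower bound. Finally, convexity of $y-\ln(1+y)$ gives $F(m/c,cY)\ge cF(m,Y)$ for $c\ge1$. ∎

Let the $G_a$ be independent antisymmetric $N\times N$ matrices with standard normal entries above the diagonal. Define
$$H=N^{-1/2}\sum_aG_a\otimes L_a .$$

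**Lemma 2.** *Let $0<m<1$ and $\lambda=m+1/m$. For every $\delta>0$,*
$$\limsup_{N\to\infty}\tfrac1N\ln\Pr[\lambda_{\max}(H)\ge\lambda]\le-I(m)\le\liminf_{N\to\infty}\tfrac1N\ln\Pr[\lambda_{\max}(H)\ge\lambda-\delta].$$

*Proof.* Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$, and let $\varphi$ be bounded and Lipschitz. We use three standard facts.

(i) The average of the $N$ diagonal blocks of $\varphi(H)$ is within any fixed distance of $(\int\varphi\,d\mu_{\rm sc})I$, except with probability $e^{-cN^2}$.

(ii) Uniformly over deterministic unit vectors $y,y'$, we have $\langle y,\varphi(H)y'\rangle-\langle y,y'\rangle\int\varphi\,d\mu_{\rm sc}\to0$ in probability.

(iii) We have $\mathbb E\|H\|\le2+o(1)$ and $\Pr[\|H\|>\mathbb E\|H\|+t]\le e^{-cNt^2}$.

To check them, note that the law of $H$ is invariant under $O(N)$. Thus $\mathbb E\varphi(H)$ is $I_N$ tensored with an $r\times r$ matrix. In Wick's formula for the moments, each noncrossing pairing contributes $I+O(1/N)$ because $\Phi(I)=I$, and the other pairings contribute $O(1/N)$. This identifies the limiting means.

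The quantities in (i) and (ii) are Lipschitz functions of the Gaussian entries, with constants $O(1/N)$ and $O(N^{-1/2})$, respectively. Gaussian concentration proves (i) and (ii). Together with (1), it also proves (iii).

Recall that $\int(\lambda-u)^{-1}d\mu_{\rm sc}=m$ and $\int\ln(\lambda-u)\,d\mu_{\rm sc}=m^2/2-\ln m$. Put $\zeta=r(\frac12\ln m-\frac14m^2)$.

For $x\in V_n^N$, let $R(x)=N^{-1}\sum_ix_ix_i^T$. The variance of $\langle x,Hx\rangle$ is $2NQ(R(x))$. Given $Y\succeq0$ and $\eta>0$, put $\Sigma=m(I+Y)$ and
$$Z=(2\pi)^{-Nr/2}\int_{\|R(x)-\Sigma\|\le\eta}e^{-\langle x,(\lambda-H)x\rangle/2}\,dx .$$
The domain has probability tending to one when the $x_i$ are independent centered Gaussians with covariance $\Sigma$. This determines its volume to exponential order and gives
$$\begin{aligned}\tfrac1N\ln\mathbb EZ&=\tfrac12\big(\ln\det\Sigma+r-\lambda\operatorname{tr}\Sigma\big)+\tfrac14Q(\Sigma)+O(\eta)+o(1)\\&=\zeta-F(m,Y)+O(\eta)+o(1).\end{aligned}\tag{9}$$

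**Upper bound.** Fix a cutoff $K_0$, a matrix $Y_0\succeq0$ of trace one, and $t>0$. Take $Y=tY_0$. Consider the event that $\|H\|\le K_0$, that $|\lambda_{\max}(H)-\lambda|\le\delta$, and that some unit top eigenvector $v$ satisfies $\|NR(v)-Y_0\|\le\delta$.

Given such an $H$, let $\xi$ be a centered Gaussian vector with covariance $(\lambda+2\delta-H)^{-1}$. Discard the exceptional events in (i). Then, up to errors that vanish as $N\to\infty$ and then $\delta\to0$,
$$-\tfrac1{2N}\ln\det(\lambda+2\delta-H)=\zeta,\qquad\mathbb E_\xi R(\xi)=mI.$$

Substitute $x=\xi+u$ with $u=\sqrt{mtN}\,v$. The fluctuations of $R(\xi+u)$ are $O(N^{-1/2})$. Hence, for small $\delta$, the vector $\xi+u$ lies in the domain of $Z$ with probability tending to one. The shift multiplies the Gaussian density by
$$\exp\big(-\langle u,(\lambda+2\delta-H)\xi\rangle-\tfrac12\langle u,(\lambda+2\delta-H)u\rangle\big).$$
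The second inner product is at most $3\delta mtN$, and it equals the variance of the first. Thus $N^{-1}\ln Z\ge\zeta$ on our event, up to errors of the same kind.

By Markov's inequality and (9), the probability of the event decays at a rate at least $F(m,tY_0)$, up to an error that is arbitrarily small for suitable $\eta$ and $\delta$. We can choose $t$ so that $F(m,tY_0)$ is at least $I(m)$ minus an arbitrarily small number.

Apply this to every pair of an eigenvalue in $[\lambda,K_0]$ and a matrix $Y_0$. These pairs form a compact set, so finitely many events suffice. Lemma 1 and (iii), with $K_0$ large, finish the upper bound.

**Lower bound.** Fix $Y_0\succeq0$ with $Q(Y_0)>0$. The other nonzero matrices give an infinite supremum in Definition 2.

Tilting the law of $H$ by $e^{\langle x,Hx\rangle/2}$ adds to $H$ the deterministic matrix $P(x)$ with blocks $N^{-1}\sum_a\langle x_i,L_ax_j\rangle L_a$. This matrix has rank at most $r^2$. Its top eigenvalue is $\theta(R(x))$, where
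$$\theta(R)=\max_{\|X\|_2\le1}\langle XR^{1/2},\Phi(XR^{1/2})\rangle .$$
Indeed, $\langle y,P(x)y\rangle=\langle U,\Phi(U)\rangle$ for $U=N^{-1/2}\sum_iy_ix_i^T$.

The function $\theta$ is continuous, $\theta(mI)\le m$, and $\theta(R)\ge Q(R)/\operatorname{tr}R$. We can therefore choose $Y=tY_0$ with $\theta(\Sigma)=1/m$.

For $z>2$, facts (ii) and (iii) show that the top eigenvalue of $(z-H)^{-1/2}P(x)(z-H)^{-1/2}$ is
$$\theta(R(x))\int(z-u)^{-1}d\mu_{\rm sc}+o(1)$$
in probability. This eigenvalue is less than one exactly when $z>\lambda_{\max}(H+P(x))$, as in Benaych-Georges and Nadakuditi (2011).

Now let $\delta$ be small, and consider the event
$$\mathcal A=\big\{|\lambda_{\max}(H)-\lambda|\le\delta,\ \ \det(\lambda+2\delta-H)^{-1/2}\le e^{N\zeta}\big\}.$$
For small $\eta$, its tilted probability tends to one, uniformly over the domain of $Z$. The determinant condition follows from (i) and interlacing. Thus $\mathbb E[Z1_{\mathcal A}]\ge\frac12\mathbb EZ$.

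On $\mathcal A$, comparison with the full Gaussian integral at $\lambda+2\delta$ gives $Z\le e^{N(\zeta+O(\delta))}$. By (9),
$$\tfrac1N\ln\Pr[\mathcal A]\ge-\sup_tF(m,tY_0)-O(\delta+\eta)-o(1).$$
The probability in the statement increases with $\delta$. We may thus let $\eta$ and $\delta$ tend to zero on the right, and then optimize over $Y_0$. ∎

## Appendix C – Proof of Theorem 2

Fix $h\ge3$. Put $s=1+\sqrt{k/N}$ and $\varepsilon_n=C_0s2^{-n/2}$, where $C_0$ is a large absolute constant. Note that $\sum_{n\ge h}\varepsilon_n\le4\varepsilon_h$. "With high probability" refers to the limit $k\to\infty$.

### C.1. A Tree of Networks

Attach the $V_k$-component of the weights to the root of a binary tree, at height $k$. If a node of height $n+1$ carries the array $[z_{ij},a_{ij},b_{ij}]$, give its children the arrays $(a_{ij})$ and $(b_{ij})$. These are independent antisymmetric Gaussian arrays in $V_n$. Stop at height $h$.

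For a node $v$ of height $n$, let $W_v$ be the operator on $A_n^N$ defined from its array as in (6). Let $B_v$ be its compression to $V_n^N$. At the $2^{k-h}$ leaves, the $B_v$ are independent copies of $\sqrt{1-2^{2-h}}\,H$, with $H$ as in Appendix B.

The coordinates of the $\mathbb C_k$-component, of the arrays $(z_{ij})$, and of the leaf arrays form $2^k$ real Gaussian matrices. Each has norm at most $C\sqrt{N+k}$, except with probability $e^{-k}$. Hence, with high probability, the following hold simultaneously:

- $\|W-W_{\rm root}\|\le\varepsilon_k$.
- Erasing $(z_{ij})$ at a node $v$ of height $n+1$ changes $W_v$ by at most $\varepsilon_n$.
- $\|W_v\|\le C_hs$ at every leaf, where $C_h$ depends only on $h$.

Let $W'$ and $W''$ belong to the children of $v$. Define an isometry $J:A_{n+1}^N\to A_n^N\oplus A_n^N\oplus\mathbb C^N$, neuron by neuron, by
$$J(\alpha+[z,p,q])=\big(\bar\alpha/\sqrt2+p,\ \alpha/\sqrt2+q,\ z\big).$$
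Equations (4) and (5), together with the symmetry of $W_v$, give
$$\|W_v-J^TKJ\|\le\varepsilon_n,\qquad K=\begin{pmatrix}W'\oplus W''&X\\X^T&0\end{pmatrix}.\tag{10}$$
Here $Xz=(X'z,X''z)$, with
$$(X'z)_i=-(N2^{n+1})^{-1/2}\sum_jz_jb_{ij},\qquad(X''z)_i=(N2^{n+1})^{-1/2}\sum_j\bar z_ja_{ij}.$$

The border $X$ is not small. What makes it manageable is that $X'$ is independent of the first child, and $X''$ is independent of the second.

### C.2. From the Leaves to the Root

**Lemma 3.** *Assume that $k/N$ has a limit in $[0,\infty]$. Let $\ell=O(s)$ be deterministic, with $\ell\ge2-\varepsilon_h$. Suppose that, for each fixed $\nu$, the $\nu$th largest of the values $\lambda_{\max}(B_v)$ at the leaves is $\ell+o(s)$ in probability. Then, with high probability,*
$$\ell-5\varepsilon_h\le g\le\lambda_{\max}(W)\le\ell+110\varepsilon_h .$$

*Proof.* **Step 1: the leaves.** Let $\Pi$ denote the projection onto $\mathbb C_n^N$ at any height $n$. At a leaf, put $t_v=0$ if $\lambda_{\max}(W_v)\le\ell+2\varepsilon_h$, and $t_v=C_h^2s^2/\varepsilon_h$ otherwise. At every other node, let $t_v$ be the average of the values at its children. Set $\widehat W_v=W_v-t_v\Pi$. By the form of $J$, relation (10) remains valid for these operators.

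The probability that a given leaf has $t_v\ne0$ tends to zero. For bounded $k/N$, this follows from (1) and concentration. For $k/N\to\infty$, it follows from $\mathbb E\|W_v\|=O(1)$. Thus $t_{\rm root}=o(s)$ in probability.

With high probability, every leaf satisfies $B_v\preceq\ell+\varepsilon_h$. For $\alpha\in\mathbb C_h^N$ and $p\in V_h^N$, we then have
$$\langle\alpha+p,W_v(\alpha+p)\rangle\le(\ell+\varepsilon_h)|p|^2+2C_hs|\alpha||p|.$$
It follows that $\widehat W_v\preceq\ell+2\varepsilon_h$ at every leaf.

Put $\lambda=\ell+100\varepsilon_h$, and write $\overline{\operatorname{tr}}$ for the trace divided by the dimension. With high probability, every leaf satisfies
$$\overline{\operatorname{tr}}\,(\lambda-\widehat W_v)^{-1}\le\lambda/2.\tag{11}$$
If $k/N\to\infty$, the left-hand side is at most $1/\varepsilon_h$, which tends to zero. Otherwise, interlacing bounds it by $\overline{\operatorname{tr}}\,(\lambda-B_v)^{-1}+2^{1-h}/\varepsilon_h$. By fact (i) and $2^ke^{-cN^2}\to0$, this is at most $1+2\varepsilon_h\le\lambda/2$ at all leaves.

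**Step 2: climbing the tree.** Set $\lambda_h=\lambda$ and $\tau_h=\lambda/2$, and define
$$\lambda_{n+1}=\lambda_n+2\varepsilon_n,\qquad\tau_{n+1}=\tau_n+\varepsilon_n.$$
We show inductively that every node of height $n$ satisfies
$$\lambda_n-\widehat W_v\succeq\varepsilon_n,\qquad\overline{\operatorname{tr}}\,(\lambda_n-\widehat W_v)^{-1}\le\tau_n.\tag{12}$$

Suppose that both children of a node satisfy (12). Let $G'$ and $G''$ be their resolvents at $\lambda_n$, and let $G=G'\oplus G''$.

For a unit vector $z\in\mathbb C^N$, the covariance of $X'z$ is at most $(N2^{n+1})^{-1}I$. This follows from
$$\sum_{i<j}|\bar z_jy_i-\bar z_iy_j|^2\le|y|^2,\qquad y\in V_n^N.$$
Condition on the first child. Then $|G'^{1/2}X'z|$ has mean at most $\sqrt{\tau_n/2}$ and Gaussian Lipschitz constant at most $(N2^{n+1}\varepsilon_n)^{-1/2}$. Take a $1/20$-net of the unit sphere of $\mathbb C^N$ with at most $41^{2N}$ points. Except with probability $e^{-k}$, we get
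$$\|G'^{1/2}X'\|\le\tfrac{20}{19}\Big(\sqrt{\tau_n/2}+\tfrac C{C_0}\sqrt{\varepsilon_n}\Big).$$
The same holds for the second child. The sum of these exceptional probabilities over the tree tends to zero.

For large $C_0$, and since $\lambda\ge99\varepsilon_h$, we obtain
$$\|X^TGX\|\le\tfrac43\tau_n+\varepsilon_n\le\tfrac34\lambda .$$
Let $\widehat K$ be the matrix in (10) built from the modified children. The Schur complement $S=\lambda_n-X^TGX$ is at least $\lambda/4$, so $\lambda_n-\widehat K$ is positive definite. Moreover,
$$\operatorname{tr}(\lambda_n-\widehat K)^{-1}=\operatorname{tr}G+\operatorname{tr}\big[S^{-1}(I+X^TG^2X)\big]\le\operatorname{tr}G+7N/\varepsilon_n.$$

By (10), $\lambda_{n+1}-\widehat W_v\succeq J^T(\lambda_n-\widehat K)J+\varepsilon_n$. This gives the first part of (12) at height $n+1$. The second follows from $7\cdot2^{-n-1}/\varepsilon_n\le\varepsilon_n$ and from $(J^TAJ)^{-1}\preceq J^TA^{-1}J$, valid for every $A\succ0$.

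At the root, we conclude that
$$\lambda_{\max}(W)\le\lambda_k+\varepsilon_k+t_{\rm root}\le\ell+110\varepsilon_h.$$
Since $-W$ has the same law as $W$, we also have $\|W\|=O(s)$ with high probability.

**Step 3: a state of low energy.** By iterating (10), the compression of $W$ to the sum of the blocks is within $4\varepsilon_h$ of the direct sum of the leaf operators $B_v$.

Take the $\nu$ leaves with the largest top eigenvalues. In each, choose a unit vector $u^{(l)}$ uniformly from the top eigenspace. Their superposition $\mathbf y=\sqrt{N/\nu}\sum_lu^{(l)}$ has $|\mathbf y|^2=N$ and
$$N^{-1}\langle\mathbf y,W\mathbf y\rangle\ge\ell-4\varepsilon_h-o(s).$$

Given the top eigenvalues, the $u^{(l)}$ are independent and have $O(N)$-invariant laws. Hence $N|u_i^{(l)}|^2$ has mean one and second moment at most three. Therefore $\mathbb E(|y_i|^2-1)^2\le2/\nu$.

Let $x_i$ be a unit vector nearest to $y_i$. Then $\mathbb E|\mathbf x-\mathbf y|^2\le2N/\nu$, and
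$$g\ge N^{-1}\langle\mathbf y,W\mathbf y\rangle-2\|W\|\,|\mathbf x-\mathbf y|/\sqrt N .$$
Since $\nu$ is arbitrary, Markov's inequality gives the lower bound. ∎

### C.3. Conclusion of the Proof

Put $\gamma=2\sqrt{\kappa_Nk\ln2/N}$. For a leaf $v$ and a unit vector $x\in V_h^N$, Theorem 1 gives
$$\operatorname{Var}\langle x,B_vx\rangle=\frac2{N2^h}\sum_{i,j}|x_i\times x_j|^2\le\frac{2\kappa_N}N,$$
with equality for some $x$. Testing all leaves on that vector gives $2^{k-h}$ independent Gaussian variables of variance $2\kappa_N/N$. In the other direction, we use Gaussian concentration and a union bound. For fixed $\nu$, the $\nu$th largest leaf eigenvalue therefore lies, in probability, between
$$\gamma-o(s)\qquad\text{and}\qquad\mathbb E\lambda_{\max}(B_v)+\gamma+o(s).\tag{13}$$

In case (b), the expectation in (13) is $o(s)$. Lemma 3 applies with $\ell=\gamma$, and letting $h\to\infty$ proves the claim.

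In case (a), $N\to\infty$ and there are $e^{N(\rho\ln2+o(1))}$ independent copies of $H$. By Lemmas 1 and 2, with high probability none of their top eigenvalues exceeds a fixed number above $\Lambda_h(\rho)$. Also, the number that exceed a fixed number below $\Lambda_h(\rho)$ tends to infinity. For $\rho=0$, where $\Lambda_h(0)=2$, the latter assertion follows from fact (i) and $2^{k-h}\to\infty$.

Lemma 3 thus applies with $\ell=\sqrt{1-2^{2-h}}\,\Lambda_h(\rho)$. By (13) and fact (iii),
$$\sqrt{\rho\ln2/3}\le\sqrt{1-2^{2-h}}\,\Lambda_h(\rho)\le2+\sqrt{\rho\ln2/3}.\tag{14}$$
Consequently, for every $h$, both $g$ and $\lambda_{\max}(W)$ lie within $C(1+\sqrt\rho)2^{-h/2}$ of $\Lambda_h(\rho)$ with high probability. The sequence $\Lambda_h(\rho)$ is therefore Cauchy with the stated rate, and (a) follows. ∎

## Appendix D – Proof of Theorem 3

Monotonicity is clear from the definition, and the first pair of bounds follows from (14). Lemma 1 gives $\Lambda(0)=2$.

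Let $1/2\le m<1$, $\mu=1-m^2$, and $n=\lceil\log_2(8/\mu)\rceil$. We shall prove that
$$c\mu^2\le I_h(m)\le C\mu^2\qquad\text{for all }h\ge n.\tag{15}$$
Since $m+1/m-2$ has order $\mu^2$, this proves the last assertion for small $\rho$. Monotonicity and (14) extend it to $\rho\le1$.

**Upper bound in (15).** Let $Y$ be the projection onto a copy of $V_n$ in $V_h$. By (3) and (4),
$$Q_h(Y)\ge(2^n-2)(1-2^{2-n}).$$
With $u=m^2(1-2^{2-n})$, maximizing over $t$ gives
$$I_h(m)\le2^n\Big(\frac{1-u^2}{4u}+\frac{\ln u}2\Big)\le C2^n(1-u)^3\le C\mu^2 .$$

**Lower bound in (15).** For a symmetric operator $Y$ on $V_j$, define
$$D_j(Y)=2^{-j}\sum_a\|T_aY-YT_a\|_2^2 .$$
By (3), $D_j(Y)\le2\big(\|Y\|_2^2-Q_j(Y)\big)$.

Let $j\ge3$, and split an operator $Y$ on $V_{j+1}=\mathbb C\oplus V_j\oplus V_j$ into blocks with indices $0,1,2$. Put $P_az=\bar za$. By (4), the commutator of $T_{[0,a,0]}$ with $Y$ has the following four blocks, among others:
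$$\sqrt2\,(T_aY_{11}-Y_{11}T_a),\qquad\sqrt2\,T_aY_{10}-Y_{12}P_a,$$
$$\sqrt2\,T_aY_{12}+Y_{10}P_a^T,\qquad P_aY_{00}-Y_{22}P_a .$$

We sum their squared norms over $a$. Note that $\sum P_aP_a^T=2I$ and $\sum P_a^TP_a=(2^j-2)I$. By (3) and the triangle inequality, the second and third blocks contribute at least $c2^j(\|Y_{10}\|_2^2+\|Y_{12}\|_2^2)$. The fourth contributes $\sum_\beta\|Y_{22}-\beta I\|_2^2$, where $\beta$ runs over the two eigenvalues of $Y_{00}$. The vectors $[0,0,a]$ give the analogous estimates. Thus,
$$D_{j+1}(Y)\ge D_j(Y_{11})+D_j(Y_{22})+c\sum_{p\ne q}\|Y_{pq}\|_2^2+2^{-j-1}\sum_{p=1,2}\sum_\beta\|Y_{pp}-\beta I\|_2^2.\tag{16}$$

Now let $Y$ act on $V_h$, and split down to height $3$. Each node $v$ of the resulting tree corresponds to a copy of some $V_j$. Let $y(v)$ be the normalized trace of the compression of $Y$ to that copy. Let $\widetilde Y$ act as the scalar $y(v)$ on the summand $\mathbb C$ of each inner node $v$, and on the copy of $V_3$ of each leaf $v$.

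At an inner node, $y(v)$ is a convex combination of the two numbers $\beta$ and the values at the two children. The last term of (16) controls the squared differences of all these numbers. At height $3$, it also controls the distance of $Y_{pp}$ from a scalar. Summing (16) over the tree gives
$$\|Y-\widetilde Y\|_2^2+\sum_{v\ne{\rm root}}\big(y(v)-y(\text{parent of }v)\big)^2\le CD_h(Y).\tag{17}$$

Define $y_n$ by replacing $y(v)$, for nodes below height $n$, with the value at their ancestor of height $n$. The subtree of a node of height $j$ has fewer than $2^j$ nodes. Telescoping over the heights and using (17), we find
$$\|y-y_n\|_{\ell^3}\le C\sum_{j<n}2^{j/3}D_h(Y)^{1/2}\le C2^{n/3}D_h(Y)^{1/2}.$$
The sum of $y(v)^2$ over the nodes of height $j$ is at most $C2^{-j}\|Y\|_2^2$. Hence
$$\|y_n\|_{\ell^3}^3\le C\sum_{j\ge n}2^j\,2^{-3j/2}\|Y\|_2^3\le C2^{-n/2}\|Y\|_2^3.$$

Since $\|Y\|_3\le\|Y-\widetilde Y\|_2+C\|y\|_{\ell^3}$ and $2^{-n}$ has order $\mu$, we obtain
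$$\|Y\|_3^6\le C2^{2n}\big(D_h(Y)+2^{-n}\|Y\|_2^2\big)^3\le C\mu^{-2}\big(\|Y\|_2^2-m^2Q_h(Y)\big)^3 .$$
By (8), $I_h(m)\ge c\mu^2$. ∎

## References

Alt, J., Ducatez, R., & Knowles, A. (2021). Extremal eigenvalues of critical Erdős–Rényi graphs. *Annals of Probability*, 49.

Bandeira, A. S., Boedihardjo, M. T., & van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234.

Ben Arous, G., Dembo, A., & Guionnet, A. (2001). Aging of spherical spin glasses. *Probability Theory and Related Fields*, 120.

Benaych-Georges, F., & Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227.

Biss, D. K., Christensen, J. D., Dugger, D., & Isaksen, D. C. (2007). Large annihilators in Cayley-Dickson algebras II. *Boletín de la Sociedad Matemática Mexicana*, 13. arXiv:math/0702075.

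Biss, D. K., Christensen, J. D., Dugger, D., & Isaksen, D. C. (2009). Eigentheory of Cayley-Dickson algebras. *Forum Mathematicum*, 21. arXiv:0905.2987.

de Castro, F. Z., & Valle, M. E. (2020). A broad class of discrete-time hypercomplex-valued Hopfield neural networks. *Neural Networks*, 122, 54–67.

Ducatez, R., Guionnet, A., & Husson, J. Large deviation principle for the largest eigenvalue of random matrices with a variance profile. Preprint.

Forrester, P. J. (2017). Octonions in random matrix theory. *Proceedings of the Royal Society A*, 473. arXiv:1610.08081.

Guionnet, A., & Husson, J. (2020). Large deviations for the largest eigenvalue of Rademacher matrices. *Annals of Probability*, 48.

Guionnet, A., Husson, J., & Reker, J. Preprint on large deviations of the largest eigenvalue of Gaussian Kronecker random matrices.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences*, 79.

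Husson, J. (2022). Large deviations for the largest eigenvalue of matrices with variance profiles. *Electronic Journal of Probability*, 27.

Sherrington, D., & Kirkpatrick, S. (1975). Solvable model of a spin-glass. *Physical Review Letters*, 35.
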